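# Optimal Repetition Numbers for One-Clause Logic Programs: A Lower Bound on Dynamic Termination Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination test of Shen and De Schreye cuts a derivation when it finds $r$ nested subgoals, each a scattered subword of the next. How to choose the repetition number $r$ is left open. We show that the optimal choice encodes space-bounded computation, already for one fixed program consisting of a single structurally recursive clause. There is $\varepsilon>0$ such that, for every set $S\subseteq\mathbb N$ decidable in space $O(n^\varepsilon)$, this program has ground queries $Q_m$ ($m\ge2$) that differ only in a counter, terminate after $2m$ steps, and have optimal repetition number exactly $m+1+|S\cap[0,m)|$. For one fixed family of queries, the answer of the test is therefore EXPSPACE-complete when $m$ and $r$ are given in binary. It can be found in time polynomial in the length of the derivation if and only if E = ESPACE. The same holds, with a suitable clause, for every well-quasi-order on strings that refines the subword order and is compatible with concatenation. We also obtain that termwise subword embedding of two HD0L sequences is undecidable.

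## 1 Introduction

How often must a subgoal recur before its derivation may be declared infinite? In the dynamic termination analysis of Shen and De Schreye [18], the answer is a parameter $r\ge3$, the *repetition number*. Their loop check, LP-check, writes each selected subgoal as a string. It cuts a derivation when the same clause is applied to $r$ nested subgoals, each string being a scattered subword of the next. If $r$ is too small, a terminating query is reported as most likely non-terminating. They describe the optimal choice of $r$ as a long-standing open question, and offer a heuristic based on the depth of the terms in clause heads.

For a terminating ground query $Q$, let $r^*(Q)$ be the least $r\ge3$ for which the test answers *terminating*. One would expect $r^*$ to be easy to determine for the simplest recursions. Take the program

$$P_0:\qquad p(X,s(Y))\leftarrow p(f(X,X),Y).$$

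For the query $p(0,s^m(0))$, the number of symbols $s$ drops at each step, so $r^*=3$. For $p(s(0),s^m(0))$ with $m\ge2$, each subgoal is a subword of the next, so $r^*=m+1$. In both cases the strings grow exponentially, whereas Prolog shares subterms and stores the derivation in $O(m)$ cells.

This suggests two improvements of the test. One is to find its answer, or $r^*$ itself, in time polynomial in the length of the derivation. The other is to compare strings more strictly, so that fewer finite derivations are cut.

We prove that the first improvement is impossible for one fixed clause of the same shape as $P_0$, unless E = ESPACE. By the choice of the initial arguments alone, this clause realizes

$$r^*(Q_m)=m+1+|S\cap[0,m)|\qquad(m\ge2)$$

on derivations of $2m$ steps, for any set $S$ decidable in space $O(n^\varepsilon)$. The clause only decrements a counter and builds terms that it never inspects. All the work of deciding $S$ is done by the loop check.

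The second improvement does not remove the obstacle. Such a clause exists for every stricter comparison of strings that is a well-quasi-order and is compatible with concatenation. In these examples the relevant values of $r$ grow with $m$. Independently of $r$, we show that a single comparison of two shared terms is PSPACE-hard for each of these orders.

The closest earlier result is Lohrey's theorem that the subword problem for two grammar-compressed words is PSPACE-complete [16]. There the grammars are the input and the order is the subword order. Here one fixed substitution is iterated, and the order is any member of the class just described.

Section 2 fixes the terminology. Section 3 encodes computations in the subword relation between iterated substitutions. Section 4 builds the clause and shows where the lower bound stops. Section 5 discusses earlier work, and Section 6 lists what remains open.

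## 2 Preliminaries

For a word $w$, $|w|$ is its length. For a machine code or a numerical input, $|t|$ is the number of binary digits of $t$. A set $S\subseteq\mathbb N$ is *decidable in space* $O(n^\varepsilon)$ if a deterministic machine, given $n$ in binary, decides $n\in S$ in $O((n+1)^\varepsilon)$ cells. E and ESPACE are the classes of languages decidable in time, respectively space, $2^{O(\ell)}$ on inputs of length $\ell$. Their equality would imply EXPTIME = EXPSPACE.

**Definition 2.1** ([18]). The *symbol string* of a ground term or atom lists its symbols in prefix order. A string $u$ is a *projection* of $v$, written $u\sqsubseteq v$, if $u$ results from $v$ by deleting symbols.

Projection is cancellative: $xuy\sqsubseteq xvy$ implies $u\sqsubseteq v$.

**Definition 2.2.** A reflexive and transitive relation $\preceq$ on strings is *admissible* if:

- (A1) $u\preceq v$ implies $u\sqsubseteq v$;
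- (A2) $u\preceq v$ implies $xuy\preceq xvy$;
- (A3) every infinite sequence $w_1,w_2,\dots$ of strings over a finite alphabet has $i<j$ with $w_i\preceq w_j$.

Projection is admissible by Higman's lemma [9], and it is the order used in [18]. Its intersection with any congruence of finite index is admissible too.

Our programs consist of one definite clause with one body atom, and our queries are ground. There is thus a single derivation $G_0,G_1,\dots$, and the atom of each goal is an ancestor of all later ones. In this case the definitions of [18] read as follows.

**Definition 2.3.** For $i<j$, $G_j$ is a *loop goal* of $G_i$ if the symbol string of $G_i$ is $\preceq$ that of $G_j$. A *chain* is a sequence of goals to which the clause applies, each a loop goal of the previous one. The *test* with repetition number $r\ge3$ (Algorithm 4.1 of [18]) answers *most likely non-terminating* if there is a chain of $r$ goals, and *terminating* otherwise.

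We next describe the words that a clause can build.

**Definition 2.4.** A *recurrence system* has finitely many *registers*. Each register $X$ has an *update*, which is a word over the registers and the letters $a,b$ that begins with a letter. Given nonempty values $X_j\in\{a,b\}^+$ for all registers, $X_{j+1}$ is obtained by substituting these values into the update of $X$. A sequence of words is *generated* if, from some index on, it is the sequence of values of a register.

In the language of L systems, $X_j=\mathsf g(\mathsf h^j(X))$ is an HD0L sequence. The morphism $\mathsf h$ consists of the updates, $\mathsf g$ consists of the initial values, and both fix $a$ and $b$.

A *power sum* is an integer linear combination of functions $j\mapsto\rho^j$ with positive integer bases $\rho$.

**Lemma 2.1.**

1. If $(W_j)$ and $(W'_j)$ are generated, so are $(W_jW'_j)$ and $(W_{kj})$ for every $k\ge1$.
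2. If $w$ is a nonempty word and $\ell$ is a power sum tending to $+\infty$, then $(w^{\ell(j)})$ is generated. For $\ell(j)=\gamma\rho^j$, the updates can be chosen independent of $\gamma$ and valid from $j=1$ on.

**Proof:** For (1), concatenate two updates, or substitute the updates into themselves $k-1$ times.

For (2), write $\ell(j)=\gamma_0+\sum_{i=1}^k\gamma_i\rho_i^j$ with $2\le\rho_1<\dots<\rho_k$ and $\gamma_k>0$. We use induction on $k$. If $k=1$, put $g=|\gamma_0|+1$ and $\ell'(j)=\gamma_1\rho_1^j-g$. Then

$$\ell'(j+1)=(\rho_1-1)g+\rho_1\ell'(j),\qquad \ell(j+1)=(\gamma_0+\rho_1g)+\rho_1\ell'(j).$$

Both constant terms are positive, so these equations give updates that begin with a letter. They do not involve $\gamma_1$. If $k>1$, put $\ell'(j)=\ell(j+1)-\rho_1\ell(j)-1$. This power sum tends to $+\infty$ and lacks the base $\rho_1$. Apply the induction hypothesis to it, and use $\ell(j+1)=1+\rho_1\ell(j)+\ell'(j)$. $\Box$

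## 3 Encoding Space-Bounded Computations by Projection

We turn a computation into a game, the game into a sequence of operations on one integer, and these operations into a projection test.

**Definition 3.1.** A *counter automaton* is a nondeterministic finite automaton whose transitions have weights in $\{-1,0,1\}$. A *run* is a path from an initial to a final state. A word is *accepted* if it has a run of total weight $0$.

Let $\mathcal A$ be a counter automaton over $\{0,1\}^2$, and let $t<2^N$. In $\mathrm{Game}(t,N)$, Prover and Refuter alternately choose the bits of a word $x\in\{0,1\}^N$, Prover first. Refuter wins if $\mathcal A$ accepts the two-track word formed by $x$ and the $N$-digit binary numeral of $t$. Otherwise Prover wins.

Let $M_t$, $t\ge1$, be the deterministic Turing machine with code $t$ in a standard coding.

**Lemma 3.1.** There are a counter automaton $\mathcal A$ and positive integers $\kappa,c$ such that, for all $t\ge1$ and $n\ge|t|$:

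1. if Prover wins $\mathrm{Game}(t,\kappa n)$, then $M_t$ accepts $n$;
2. if $M_t$ accepts $n$ within $s$ cells and $(|t|+|n|+s)^c\le n$, then Prover wins $\mathrm{Game}(t,\kappa n)$.

**Proof:** Put $\ell=|t|+|n|+s$. Since PSPACE equals alternating polynomial time [5], there are a polynomial $q=q(\ell)$ and a polynomial-time predicate $\Phi$ such that $M_t$ accepts $n$ within $s$ cells if and only if

$$\exists u'_1\forall v'_1\cdots\exists u'_q\forall v'_q\ \ \Phi(t,n,1^s,u',v'),\tag{1}$$

where the quantifiers range over bits.

Divide the play into $n$ rounds of $\kappa$ bits, with $\kappa$ a sufficiently large even number. In each round, Prover's bits encode a letter of a fixed alphabet. Refuter's last bit is his *reply*, and his other bits are ignored.

We use a deterministic one-tape machine $Z$, described below, which has marked tape ends and receives four inputs on separate tracks. Call a play *correct* if Prover's letters spell

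$$u\,\#\,z_1\,\#\cdots\#\,z_\alpha\,\#\,\square^\beta ,$$

where $u\in\{0,1\}^*$, $\alpha\ge1$, each row $z_i$ consists of four aligned tracks $c_i,c'_i,e_i,e'_i$, and the following hold.

- (a) Each $c_i$ is a configuration of $Z$ on $|z_i|$ cells, and $c'_i$ is its successor. A halting configuration is its own successor. The configuration $c_1$ is initial and $c_\alpha$ is accepting. The tracks $e_i,e'_i$ are binary numerals with $e'_i=e_i-1$ and $e'_\alpha=0$.
- (b) For $i<\alpha$, $c'_i=c_{i+1}$ and $e'_i=e_{i+1}$ as words. The four inputs in $c_1$ are the digits of $t$, the word $u$ paired with the replies to it, the numeral $e_1$, and $1^\beta$.

In a correct play, all rows have the same length $\rho$ and $e_1$ has value $\alpha$. The machine $Z$ measures $\rho$ and computes $|u|+1+\alpha(\rho+1)+\beta$, which equals $n$. It accepts if and only if $u=1^s0u'$ for some $s$, $|u'|=q(\ell)$, and $\Phi(t,n,1^s,u',v')$ holds, where $v'$ lists the replies to $u'$.

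Let $\mathcal A$ accept the incorrect plays. The format and condition (a) are regular. A violation of (b) says that two words differ, each of which can be extracted from the input by finite control, at most one letter per position. To detect this, $\mathcal A$ guesses a place in each word, either a letter or the end of the word, and checks that the two places hold different things. It adds $1$ for each letter of the first word before its place, and subtracts $1$ for each such letter of the second. The total is $0$ exactly when the places have the same index. A finite union of such automata gives $\mathcal A$.

Suppose Prover has a winning strategy. Let Refuter play zeros until the prefix $1^s0$ is complete, which fixes $s$. The next $q$ rounds of Prover's strategy witness (1). This proves part 1.

For part 2, Prover announces $1^s0$ and follows a strategy for (1). He chooses $\rho$, polynomial in $\ell$, large enough for the inputs and workspace of $Z$. Division of $n-|u|-1$ by $\rho+1$ determines $\alpha$ and $\beta\le\rho$. The running time of $Z$ is polynomial in $\ell$. For a large enough constant $c$, the inequality $n\ge\ell^c$ makes $\alpha$ exceed this time, so Prover can complete a correct play. $\Box$

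**Definition 3.2.** The words $ab$ and $aab$ are *cells*. When we test $U\sqsubseteq V$ for concatenations of cells, the cells $aab$ of $U$ are *probes* and the cells $ab$ of $V$ are *obstacles*. Cells are numbered from $0$. To *push* an integer $\delta$ by a set $I$ is to add $1$ to $\delta$ if $\delta\in I$, and to leave it unchanged otherwise.

Extend $V$ by infinitely many cells $aab$, and embed $U$ greedily from the left. A probe that starts at an obstacle uses up exactly two cells of $V$. In every other case, a cell of $U$ uses up exactly one. So cell $i$ of $U$ starts at cell $i+\delta$ of $V$, where the *lag* $\delta$ is initially $0$ and grows by one whenever a probe meets an obstacle. We have $U\sqsubseteq V$ if and only if the final lag is at most the number of cells of $V$ minus that of $U$.

**Example 3.1.** Let $U=ab\cdot aab\cdot ab$ and $V=aab\cdot ab\cdot aab\cdot aab$. The probe meets the obstacle, and the final lag is $1$. Hence $U\sqsubseteq V$, but this fails if the last cell of $V$ is removed.

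A *schedule* consists of an ordered alphabet $\Lambda=\{1,\dots,\lambda\}$, a power sum $w_k$ for each $k\in\Lambda$, and disjoint regular languages $K_0,K_1\subseteq\Lambda^*$. Given $N\ge1$ and $D\ge0$, we assign to each word $\pi=\pi_{4N-1}\cdots\pi_N\in\Lambda^{3N}$ the number and the set

$$d(\pi)=D+\sum_j w_{\pi_j}(j),\qquad 
I(\pi)=\begin{cases}\{d(\pi)\}&\text{if }\pi\in K_0,\\ \{d(\pi)+1,\dots,d(\pi)+2^N-1\}&\text{if }\pi\in K_1,\\ \emptyset&\text{otherwise.}\end{cases}$$

The *outcome* for $(N,D)$ is the result of pushing $0$ by all the sets $I(\pi)$, in lexicographic order of $\pi$.

A recurrence system treats all levels alike, so it cannot place its probes at level $N$ only. The next lemma places them at every level and selects level $N$ by a shift.

**Lemma 3.2.** For every schedule there are an integer $B\ge 2$ and generated sequences $(L_j)$, $(R_j)$ of concatenations of cells with the following property. For $N\ge1$ and $0\le D\le64^{4N}$,

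$$(ab)^{3B^N}L_{4N}\,(ab)^D\ \sqsubseteq\ (aab)^D R_{4N}\,(aab)^{3B^N+4^N-1}\tag{2}$$

if and only if the outcome for $(N,D)$ is less than $4^N$.

**Proof:** Choose $B\ge8\lambda+8$ larger than all bases of the $w_k$, and so large that $|w_k(j)|<B^{j+1}$ for all $k,j$ and

$$64^{4N}+\sum_{j<4N}\max_k|w_k(j)|+2^N<B^N/2\qquad\text{for all }N\ge1.\tag{3}$$

Take a deterministic automaton over $\Lambda$ with initial state $q_0$ that recognizes $K_0$ and $K_1$ by disjoint sets of states $F_0$ and $F_1$.

We define words $L_j$ and $R_{q,j}$ of $B^{j+1}$ cells each, for every state $q$. Let $L_0=(ab)^B$ and $R_{q,0}=(aab)^B$. For $j\ge1$:

- $L_j$ has a probe at cell $0$. For each $k\in\Lambda$, it has a copy of $L_{j-1}$ starting at cell $8kB^j$. Its other cells are $ab$.
- $R_{q,j}$ has, for each $k\in\Lambda$, a copy of $R_{q\cdot k,\,j-1}$ starting at cell $8kB^j+w_k(j-1)$. If $q\in F_0$, cell $3B^j$ is an obstacle. If $q\in F_1$, the cells $3B^j+1,\dots,3B^j+2^j-1$ are obstacles. Its other cells are $aab$.

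The $k$-th copy in $R_{q,j}$ lies within $[(8k-1)B^j,(8k+2)B^j)$, so nothing overlaps. Each of these words begins with the cell $aab$. The rest consists of words of the previous level, single cells, and powers of cells whose exponents are power sums tending to $+\infty$. By Lemma 2.1, $(L_j)$ and $(R_j)=(R_{q_0,j})$ are generated.

A word $\pi=\pi_{4N-1}\cdots\pi_j$ addresses a copy of $L_j$ on the left of (2) and a copy of $R_{q_0\cdot\pi,\,j}$ on the right. Define $d(\pi)$ by the same formula as before. At lag $\delta$, cell $i$ of the left copy meets cell

$$i+3B^N+\delta-d(\pi)$$

of the right copy.

We follow the greedy embedding, maintaining $0\le\delta<B^N/2$. By (3), this gives $|\delta-d(\pi)|<B^N$ whenever $j\ge N$. There are three kinds of probes.

1. The initial probe of a copy of $L_j$ with $j>N$ meets a cell in $(2B^N,4B^N)$ of the corresponding right copy. This is below $3B^j$, so it is not an obstacle.
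2. The initial probe of the copy of $L_N$ with address $\pi$ meets cell $3B^N+\delta-d(\pi)$. This is an obstacle exactly when $\delta\in I(\pi)$. In that case $\delta+1\le d(\pi)+2^N<B^N/2$, so the bound on $\delta$ is maintained.
3. Every other probe lies in the $k$-th copy of $L_{N-1}$ inside some copy of $L_N$. It meets a cell in $((8k+2)B^N,(8k+5)B^N)$ of the corresponding right copy of level $N$. This range contains no obstacle.

Probes of the second kind occur in lexicographic order of their addresses. So the final lag is the outcome. The right side of (2) has $4^N-1$ more cells than the left, and the claim follows. $\Box$

**Lemma 3.3.** For every counter automaton $\mathcal A$ over $\{0,1\}^2$ there is a schedule with the following property. Let $t=\sum_{i<N}t_i2^i$ with $t_i\in\{0,1\}$, and let

$$D=5\sum_i t_i\,64^{2(N+i)}.\tag{4}$$

Then the outcome for $(N,D)$ is less than $4^N$ if and only if Prover wins $\mathrm{Game}(t,N)$.

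**Proof:** *The schedule.* Let $\Gamma$ be the ordered alphabet $0<\bar1<\bar0<1$. For $\gamma\in\Gamma$, let $\mathrm{rk}(\gamma)\in\{1,2,3,4\}$ be its rank and $\mathrm{bit}(\gamma)$ the bit obtained by removing the bar. A *stage* is a nonempty word over $\Gamma$ with at most one barred letter, which must stand at an even-numbered position, that is, at a move of Refuter.

Let $\Delta$ consist of the transitions of $\mathcal A$ and three further letters $\star,\mathsf c_0,\mathsf c_1$ of weight $0$. Order it so that $\mathsf c_0,\mathsf c_1$ come last. Put

$$\Lambda=\{\circ\}\cup\Gamma\cup(\Gamma\times\{0,1\}\times\Delta),$$

with any linear order that extends the order of $\Gamma$ and the lexicographic order of the triples. The power sums are

$$w_\circ(j)=0,\qquad w_\gamma(j)=\mathrm{rk}(\gamma)\,64^j,$$

$$w_{(\gamma,\theta,\eta)}(j)=-(\mathrm{rk}(\gamma)+5\theta)\,64^{2j}+\mathrm{bit}(\gamma)\,2^j+\mathrm{weight}(\eta).$$

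Each word of $K_0\cup K_1$ consists of a word in $(\circ\,\Gamma)^*$ followed by triples whose first track is a stage. Such a word belongs to $K_0$ in two cases:

- the stage has no bar, and the third track is a run of $\mathcal A$ on the first two;
- the stage has a bar, and the third track is $\star\cdots\star$.

It belongs to $K_1$ if the third track is a word over $\{\mathsf c_0,\mathsf c_1\}$. These languages are regular and disjoint.

*Only matching words act.* Let $\pi\in K_0\cup K_1$ have length $3N$ and begin with exactly $l$ pairs $\circ\,\gamma$. Its *large part* is the contribution to $d(\pi)$ of $D$ and of the terms with bases $64$ and $64^2$. This is a multiple of $64^N$.

In base $64^2$, the pairs add their ranks at the digits $2N-1,\dots,2N-l$. The triples subtract $\mathrm{rk}(\gamma)+5\theta$ at the digits $4N-2l-1,\dots,N$. All digits on either side are below $10$, and ranks are nonzero modulo $5$. Hence the large part vanishes exactly when $l=N$, the pairs spell the same stage as the triples, and the second track is the numeral of $t$. Call $\pi$ *matching* in this case.

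Every element of $I(\pi)$ is within $2^{4N}+3N+2^N\le2^{4N+1}$ of the large part, and $64^N>2^{4N+1}+4^N$. So $I(\pi)$ avoids $[0,4^N]$ unless $\pi$ is matching. If $\pi$ is matching, all elements of $I(\pi)$ are below $4^N$. Thus the pushed number stays in $[0,4^N]$, and only matching words affect it.

*One stage.* Matching words are sorted first by their stage. Fix a stage of length $N$. Let $x$ be its word of bits, and let $o(x)$ be $2^N$ times the binary value of $x$. The stage first pushes by singletons $\{o(x)+e\}$ with $-N\le e\le N$. The value $e=0$ occurs exactly when the stage has a bar or $\mathcal A$ accepts $(x,t)$. The stage then pushes $2^N$ times by $\{o(x)+1,\dots,o(x)+2^N-1\}$.

Since $N<2^N$, the stage fixes all multiples of $2^N$ other than $o(x)$. It takes $o(x)$ to $o(x)+2^N$ if $e=0$ occurs, and fixes it otherwise.

*The game.* From now on we consider only multiples of $2^N$. For a bit word $v$ of length at most $N$, let $J(v)$ be the union of the intervals $[o(x),o(x)+2^N)$ over all $x$ extending $v$. The stages with prefix $v$ are consecutive, and we call them the *block* of $v$. We claim:

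> The block of $v$ fixes all points outside $J(v)$. It takes the left end of $J(v)$ to the right end if Refuter wins from position $v$, and to a point of $J(v)$ otherwise.

For $|v|=N$ this has just been shown. We proceed by downward induction on $|v|$.

If Prover moves at $v$, the block is that of $v0$ followed by that of $v1$. The right end is reached exactly when both halves of $J(v)$ are crossed, that is, when Refuter wins from both positions.

If Refuter moves at $v$, the block has four parts:

1. the block of $v0$;
2. the stages $v\bar1y$ in increasing order of $y$, which take every point of $J(v1)$ to the right end;
3. the stages $v\bar0y$ in increasing order of $y$, which take every point of $J(v0)$ to the midpoint;
4. the block of $v1$.

If Refuter wins from $v0$, parts 1 and 2 lead to the right end, which parts 3 and 4 fix. Otherwise part 2 has no effect, part 3 leads to the midpoint, and part 4 reaches the right end exactly when Refuter wins from $v1$.

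This proves the claim. For the empty word, $J(v)=[0,4^N)$, which gives the lemma. $\Box$

The three lemmas combine into our main result on words.

**Theorem 3.4.** There are $\varepsilon>0$ and a recurrence system with two distinguished registers $U,V$ such that, for every $S\subseteq\mathbb N$ decidable in space $O(n^\varepsilon)$, some initial values give

$$U_n\sqsubseteq V_n\iff n\in S\qquad\text{for all }n\ge0.$$

All $U_n$ and $V_n$ are concatenations of cells. The initial values are computable from a machine for $S$ and its space bound.

**Proof:** Take $\mathcal A,\kappa,c$ from Lemma 3.1 and the schedule from Lemma 3.3. Let $U^t_n$ and $V^t_n$ be the two sides of (2), with $N=\kappa n$ and $D$ given by (4). For $n\ge|t|$ we have $D\le64^{4N}$, so

$$U^t_n\sqsubseteq V^t_n\iff\text{Prover wins }\mathrm{Game}(t,\kappa n).\tag{5}$$

Here $D=\gamma\,64^{2N}$, where $\gamma$ depends only on $t$. By Lemma 2.1, one recurrence system generates both sequences from some index $n_1$ on, and neither its updates nor $n_1$ depend on $t$.

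Put $\varepsilon=1/(2c)$. Given $S$ and a number $n_0\ge n_1$, let $M_t$ accept $n$ exactly when $n\ge n_0$ and $n-n_0\in S$. We can take $|t|$ polylogarithmic in $n_0$. On inputs $n\ge n_0$, the machine uses $s=O(n^\varepsilon)$ cells, with a constant independent of $n_0$. Thus $(|t|+|n|+s)^c=O(n^{1/2})$. For a large enough $n_0$, computable from these bounds, this is at most $n$ for all $n\ge n_0$.

By Lemma 3.1 and (5), $U^t_{n_0+n}\sqsubseteq V^t_{n_0+n}$ holds exactly when $n\in S$. Take the register values at index $n_0$ as the initial values. $\Box$

**Corollary 3.5.** For one fixed morphism $\mathsf h$ and fixed letters $U,V$, it is undecidable, given a morphism $\mathsf g$ into $\{a,b\}^*$, whether $\mathsf g(\mathsf h^n(U))\sqsubseteq\mathsf g(\mathsf h^n(V))$ for some $n$. It is also undecidable whether this holds for all $n$.

**Proof:** For a machine $M$, let $S_M$ contain those $n$ for which $M$ halts on the empty input within $|n|$ steps. This set is decidable in space $O(\log n)$, with a computable constant. It is empty if and only if $M$ does not halt. Apply Theorem 3.4 to $S_M$ and to its complement. $\Box$

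## 4 Determining the Repetition Number of a One-Clause Program

### 4.1 A General Construction

A clause cannot concatenate two terms without adding function symbols. We keep track of these symbols with brackets $\langle$ and $\rangle$.

**Definition 4.1.** A *bracketing* of $W\in\{a,b\}^+$ is a well-nested word obtained by inserting, between any two consecutive letters, either nothing or one of the three words $\langle\,$, $\,\rangle\,$ and $\,\rangle\langle$. The morphism $\psi$ fixes the brackets and maps each letter $x\in\{a,b\}$ to $\langle\rangle\langle\rangle x$.

In each update of a recurrence system, enclose every occurrence of a register in brackets, unless it is the last symbol. Updates begin with a letter, and bracketings begin and end with one. So the new updates turn bracketings $\hat X_n$ of the values $X_n$ into bracketings $\hat X_{n+1}$ of the values $X_{n+1}$. We write $\tilde X_n=\psi(\hat X_n)$. These words obey the bracketed updates with $\psi$ applied to their letters.

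From now on, $a$ and $b$ also denote unary function symbols, $f$ is binary, and $0$ and $\dagger$ are constants.

**Lemma 4.1.** Let $\preceq$ be admissible. There are $h\ge1$, a string $E$ over $\{a,b,f,0\}$, and a morphism $\varphi$ from $\{a,b,\langle,\rangle\}^*$ to $\{a,b,f,0\}^*$ with $\varphi(\rangle)=EE0^h$, such that:

1. $u\sqsubseteq v$ implies $\varphi(u)E\preceq\varphi(v)E$.
2. Let $\hat U,\hat V$ be bracketings of $U,V$, let $V$ be a concatenation of cells, and let $\tilde V=\psi(\hat V)$. Then $U\sqsubseteq V$ implies $\hat U\sqsubseteq\tilde V$, and $\varphi(\hat U)\sqsubseteq\varphi(\tilde V)$ implies $U\sqsubseteq V$.
3. The string $E\dagger$ is the symbol string of a term. For every well-nested $W$, the string $\varphi(W)EE0$ is the symbol string of a term $\tau(W)$. The terms $\tau(aW)$, $\tau(bW)$ and $\tau(\langle W\rangle W')$ result from substituting $\tau(W)$ and $\tau(W')$ into fixed terms.

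**Proof:** For any string $w$, (A3) gives $w^i\preceq w^{i+p}$ with $i,p\ge1$. By (A2) and transitivity, every multiple $h\ge i$ of $p$ satisfies $w^h\preceq w^{kh}$ for all $k\ge1$.

Choose one such $h$ for all four one-symbol strings $a,b,f,0$. Choose such an exponent $H$ for the string $a^hb^hf^h0^h$, and put $E=(a^hb^hf^h0^h)^H$. Define four strings by lengthening one run of $E$:

- in $E_a$, the first run of $a$ is lengthened to $45hH$ symbols;
- in $E_b$, the first run of $b$ is lengthened to $45hH$ symbols;
- in $E_\langle$, the last run of $f$ is lengthened to $2h$ symbols;
- $E_\rangle=E0^h$.

Put $\varphi(x)=EE_x$. Call the runs of length $45hH$ *long*.

(1) We have $E\preceq EEE\preceq EE_xE=\varphi(x)E$. Every string $\varphi(u'')E$ begins with $E$, so (A2) gives $\varphi(u'u'')E\preceq\varphi(u'xu'')E$. Now insert the missing letters one at a time.

(2) A letter $x$ of $\hat U$, together with the brackets directly before it, is a projection of $\psi(x)$. This proves the first implication.

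For the second, fix $x\in\{a,b\}$. Runs of one letter in $V$ have length at most $2$, and stretches of brackets in $\tilde V$ have length at most $6$. So a factor of $\tilde V$ without $x$ has length at most $20$. Consequently, a factor of $\varphi(\tilde V)$ that meets no long run of $x$ overlaps at most $22$ blocks $\varphi(y)$. It contains at most $22\cdot2hH=44hH$ symbols $x$.

Take an embedding of $\varphi(\hat U)$ in $\varphi(\tilde V)$. For each long run of $\varphi(\hat U)$, consider the shortest factor containing its image. By the count above, this factor meets a long run of the same letter. Any two such factors are separated by the image of a copy of $E$, which contains both $a$ and $b$. Hence they cannot meet the same long run. We obtain an increasing, letter-preserving map between the long runs of the two strings, so $U\sqsubseteq V$.

(3) Call a string a *$k$-context* if appending the symbol strings of any $k$ terms gives the symbol string of a term. The strings $a^i$, $b^i$ and $f^h0^h$ are $1$-contexts, and $f^{2h}0^h$ is an $(h+1)$-context. So $E$, $\varphi(a)$ and $\varphi(b)$ are $1$-contexts, and $\varphi(\langle)$ is an $(h+1)$-context. Identifying terms with their strings, we have

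$$\tau(xW)=\varphi(x)\,\tau(W)\quad(x\in\{a,b\}),\qquad \tau(\langle W\rangle W')=\varphi(\langle)\,\tau(W)\,0^{h-1}\,\tau(W').$$

The claim follows by induction, starting from the term $EE0$ for the empty word. $\Box$

Let $C[\cdot]$ be the ground one-hole context with string $\varphi(a)$, and define the numerals $\underline i=\tau(a^i)$. Then $\underline{i+1}=C[\underline i]$. The term $\underline0$ is not of the form $C[\cdot]$, because it has no long run.

We can now prove the principal result.

**Theorem 4.2.** Let $\varepsilon$ be as in Theorem 3.4, and let $\preceq$ be admissible. There is a clause

$$p(X_1,\dots,X_k,C[Y])\leftarrow p(T_1,\dots,T_k,Y),\tag{6}$$

where $X_1,\dots,X_k,Y$ are distinct variables and the $T_i$ are terms over $X_1,\dots,X_k$, with the following property. For every $S\subseteq\mathbb N$ decidable in space $O(n^\varepsilon)$, there is a tuple $\bar s$ of ground terms such that, for all $m\ge2$:

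1. the derivation of $Q_m=p(\bar s,\underline{2m})$ has exactly $2m$ steps;
2. for $0\le i<j\le2m$, $G_j$ fails to be a loop goal of $G_i$ if and only if $(i,j)=(2n,2n+1)$ with $n\notin S$;
3. $r^*(Q_m)=m+1+|S\cap[0,m)|$.

The tuple $\bar s$ is computable from a machine for $S$ and its space bound.

**Proof:** Take the system of Theorem 3.4 with initial values for the set $\{2n:n\in S\}$. Use these values as their own bracketings.

*Filler words.* Let $\mu\ge66$ bound the lengths of the updates of all $\hat X$ and $\tilde X$. This number does not depend on $S$. For an integer $\nu\ge1$ chosen below, put

$$F_0=(ab\langle\rangle)^\nu,\qquad F_{d+1}=(\langle F_d\rangle)^\mu .$$

The word $F_d$ contains $\nu\mu^d$ disjoint copies of $ab\langle\rangle$. Hence every word of length at most $\nu\mu^d$ over $\{a,b,\langle,\rangle\}$ is a projection of $F_d$. From $|F_{d+1}|+4\le\mu(|F_d|+4)$ we get $|F_d|\le8\nu\mu^d$.

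*The clause.* Let $\Sigma_d$ be the separator $\dagger$ for even $d$, and the empty word for odd $d$. The *state* at step $d$ is the list

$$F_d,\ \ \Sigma_d,\ \ F_d,\ \ \hat U_d,\ \ \Sigma_d,\ \ \Sigma_{d+1},\ \ F_{d-1},\ \ \tilde V_{d-1},\ \ \Sigma_{d+1},\ \ F_d,$$

followed by $\hat X_d$ and $\tilde X_d$ for all registers $X$. Here $F_{-1}$ and $\tilde V_{-1}$ are empty.

Each entry is represented by $h$ arguments of $p$. A word $W$ is represented by $\tau(W)$ followed by $h-1$ constants $0$, and the strings of these arguments concatenate to $\varphi(W\rangle)$. A separator is represented by the term $E\dagger$ followed by $h-1$ constants $0$.

By Lemma 4.1(3), each argument at step $d+1$ is a fixed term in the arguments at step $d$. In particular, the entries $\Sigma_d$ and $\Sigma_{d+1}$ are simply exchanged. These fixed terms are the $T_i$. They depend on neither $S$ nor $\nu$. Let $\bar s$ represent the state at step $0$. Then $G_d$ consists of the state at step $d$ and the numeral $\underline{2m-d}$, which proves part 1.

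*Loop goals.* Append $\rangle$ to each entry of the state that is not a separator, and concatenate the entries. The four fillers contribute at most $32\nu\mu^d$ symbols. Everything else contributes $O(\mu^d)$ symbols, with a computable constant independent of $\nu$. Choose $\nu$ at least this constant, so that the total length is at most $33\nu\mu^d$.

Now append $a^{2m-d}$ and split the word at its two separators into $A^1_d,A^2_d,A^3_d$. The symbol string of $G_d$ is

$$p\ \varphi(A^1_d)E\ \dagger0^{h-1}\ \varphi(A^2_d)E\ \dagger0^{h-1}\ \varphi(A^3_d)E\ E0.\tag{7}$$

Both $A^1_d$ and $A^3_d$ contain $F_d$, and

$$A^2_d=\begin{cases}F_d\rangle\,\hat U_d\rangle&\text{for even }d,\\ F_{d-1}\rangle\,\tilde V_{d-1}\rangle&\text{for odd }d.\end{cases}$$

Let $i<j$. By Lemma 4.1(1) and (A2), $G_j$ is a loop goal of $G_i$ whenever $A^l_i\sqsubseteq A^l_j$ for $l=1,2,3$. Since $\mu\ge66$, we have

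$$33\nu\mu^i+(j-i)\le\nu\mu^j .$$

Therefore $A^1_i\sqsubseteq F_j\sqsubseteq A^1_j$. Likewise, $A^3_i$ without its last $2m-j$ letters is a projection of $F_j$, so $A^3_i\sqsubseteq A^3_j$. The word $A^2_j$ contains a filler of index greater than $i$, unless $j$ is odd and $i=j-1$. Outside this case, $G_j$ is thus a loop goal of $G_i$.

It remains to consider $(i,j)=(2n,2n+1)$. If $n\in S$, then $U_i\sqsubseteq V_i$. Lemma 4.1(2) gives $A^2_i\sqsubseteq A^2_j$, so $G_j$ is a loop goal of $G_i$.

Conversely, let $G_j$ be a loop goal of $G_i$. By (A1), the string of $G_i$ is a projection of that of $G_j$. Each contains $\dagger$ exactly twice, so the middle part of (7) for $i$ embeds in the middle part for $j$. Cancelling their common prefix and suffix leaves $\varphi(\hat U_i)\sqsubseteq\varphi(\tilde V_i)$. By Lemma 4.1(2), $U_i\sqsubseteq V_i$, so $n\in S$. This proves part 2.

*Chains.* The clause applies to $G_0,\dots,G_{2m-1}$. By part 2, a longest chain takes both of $G_{2n},G_{2n+1}$ when $n\in S$, and one of them when $n\notin S$. Its length is $m+|S\cap[0,m)|$, which proves part 3. $\Box$

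**Example 4.1.** Primality is decidable in space $O(\log n)$. So for suitable $\bar s$, the optimal repetition number of $Q_m$ is $m+1$ plus the number of primes below $m$.

**Remark:** The refinements proposed in [18] do not affect these queries. Heuristic 1 waits until growing arguments reach the depth of the clause head. In (6), the only head argument that is not a variable is the counter, which shrinks. The two optimization strategies require variant subgoals, and there are none.

**Corollary 4.3.** Let $\preceq$ be admissible, and consider the clause of Theorem 4.2.

1. It is undecidable, given $\bar s$, whether the repetition number $m+1$ gives the correct answer on $Q_m$ for all $m\ge2$.
2. For one fixed $\bar s$, it is EXPSPACE-complete to decide, given $m\ge2$ and $r\ge3$ in binary, whether the test answers *terminating* on $Q_m$.
3. For the same $\bar s$, $r^*(Q_m)$ is computable in time polynomial in $m$ if and only if E = ESPACE.

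**Proof:** In Theorem 4.2, the number $m+1$ suffices for all $m$ exactly when $S$ is empty. Part 1 follows by taking the sets $S_M$ of Corollary 3.5.

Let $A$ be the set of binary codes of triples consisting of a machine, an input, and a space bound in binary, such that the machine accepts the input within the bound. It is EXPSPACE-complete, and it is decidable in space $O(2^{k|x|})$ for some $k$. Every language in ESPACE reduces to it in polynomial time with linear output length.

Let $A'$ consist of the numbers with binary numeral $1x0^{\lceil k/\varepsilon\rceil|x|}$ for $x\in A$. Then $A'$ is decidable in space $O(n^\varepsilon)$, and so is

$$S=\{2n:n\in A'\}\cup\{2n+1:n\notin A'\}.$$

Take $\bar s$ for this set. For $n\ge1$, Theorem 4.2 gives

$$r^*(Q_{2n+1})=\begin{cases}3n+3&\text{if }n\in A',\\ 3n+2&\text{otherwise.}\end{cases}$$

This reduces the complement of $A$ to the problem in part 2, which is therefore EXPSPACE-hard. Membership follows by counting the elements of $S\cap[0,m)$.

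If $r^*(Q_m)$ is computable in time polynomial in $m$, the same formula puts $A$ in E, so E = ESPACE. Conversely, if E = ESPACE, then $n\in S$ is decidable in time polynomial in $n$, and Theorem 4.2(3) yields $r^*(Q_m)$. $\Box$

The construction also bounds the cost of a single comparison.

**Corollary 4.4.** For every admissible $\preceq$, it is PSPACE-hard to decide whether the symbol strings of two ground terms, given as directed acyclic graphs, are related by $\preceq$.

**Proof:** Given an instance $x$ of a PSPACE-complete problem, let $M_t$ ignore its input and decide $x$. Choose $n>n_1$, polynomial in $|x|$, so large that the hypotheses on $n$ in Lemma 3.1 hold. By (5), $x$ is a positive instance exactly when $U^t_n\sqsubseteq V^t_n$. By Lemma 4.1, (A1), (A2) and cancellation, this holds exactly when the string of $\tau(\hat U^t_n)$ is $\preceq$ that of $\tau(\tilde V^t_n)$.

We construct graphs for these terms in polynomial time. Each update adds a bounded number of nodes. The registers $U$ and $V$ occur in no update. Every other register holds at index $n_1$ either a fixed word or a power $w^e$ of a cell, with $e$ computable in binary in polynomial time. For $e\ge3$, bracket this power recursively as $w^{e'}\langle w^l\rangle w^l$, where $e'\in\{1,2\}$ and $e=e'+2l$. Sharing the two copies of $w^l$ gives a graph with $O(\log e)$ nodes. $\Box$

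### 4.2 Two Limits of the Lower Bound

The first limit concerns the sets $S$ that can be encoded.

**Theorem 4.5.** Let $\preceq$ be projection. For every fixed clause of the form (6) and every fixed $\bar s$, the loop goals in the derivation of $Q_m$ and the number $r^*(Q_m)$ can be computed in space $O(m)$.

**Proof:** A position in the string of $G_i$ is specified by a stack of at most $i+1$ positions in the fixed terms $T_l$ and $\bar s$, or by an index into the last argument. Such a position can be advanced in space $O(m)$. Two of them suffice to run the greedy embedding. To find a longest chain, enumerate the subsets of the goals as bit vectors and test their consecutive members. $\Box$

For projection, every set represented as in Theorem 4.2 is therefore decidable in space $O(n)$. By the space hierarchy theorem, $\varepsilon$ cannot exceed $1$. So the theorem is optimal up to the value of this exponent.

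The second limit concerns admissibility. The goals in the derivation of $Q_m$ form a graph with $O(m)$ nodes. Hence $r^*(Q_m)$ is computable in time polynomial in $m$ for any comparison that takes polynomial time on such graphs. Giving up any one of (A1)–(A3) permits a comparison of this kind.

- Without (A1), one can compare sizes, as Sahlin's check does [17].
- Without (A3), one can test equality of ground atoms.
- Without (A2), one can use homeomorphic embedding of trees, familiar from partial deduction [12]. It implies projection, by induction on the embedding. It is a well-quasi-order on the terms over a finite signature, by Kruskal's theorem [11]. Its recursive definition can be evaluated with one table entry for each pair of graph nodes.

Thus a complete check can cut no earlier than LP-check and still take polynomial time on shared terms. Unless P = PSPACE, it cannot be based on an admissible order of symbol strings.

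## 5 Related Work

The systematic study of loop checks begins with Bol, Apt and Klop [4], and Bol [3] studied complete checks in partial deduction. Symbol strings and loop goals come from Shen et al. [20]. LP-check and the question about its repetition number are taken from [18]. Shen, De Schreye and Voets [19] implemented a revised version, and found $r=3$ adequate on the competition benchmarks that finished within their time limit. Our results concern the worst case and are consistent with that observation.

Termination of one binary clause is undecidable in general [6]. That result relies on unification to simulate a computation. A clause of the form (6) terminates on every ground query for an obvious reason, and our lower bound concerns only the behaviour of the loop check.

The symbol string of a shared term is a grammar-compressed word. Lifshits and Lohrey [13] showed that the subword problem for two such words is in PSPACE and is $\Theta_2^p$-hard. Lohrey raised the lower bound to PP [15], and then to PSPACE [16]. For projection itself, Corollary 4.4 is essentially the result of [16]. Its new content is the extension to all admissible orders. Well-quasi-orders compatible with concatenation were studied by Ehrenfeucht, Haussler and Rozenberg [7].

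Theorem 3.4 strengthens these bounds in another direction. All levels of the grammar use the same productions, and for a fixed set $S$ the only input is the number of levels. Corollary 3.5 contrasts with the decidability of termwise equality of HD0L sequences [10].

Several ideas in Section 3 are borrowed. Displacing marked positions of a compressed word by subset sums is Lohrey's technique [14]. Detecting invalid computations with a counter is classical; see Baker and Book [1]. Evaluating formulas by order-preserving maps is in the spirit of Barrington, Lu, Miltersen and Skyum [2]. Relating position $j$ to position $2j$ is a known way to exceed the power of finite automata [8]. What we add is their realization by one fixed substitution, through the selection of a level in Lemma 3.2 and the matching argument in Lemma 3.3, and the transfer to arbitrary admissible orders in Lemma 4.1.

## 6 Conclusion and Future Work

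For every admissible order, we have constructed one structurally recursive clause whose optimal repetition numbers encode any set decidable in space $O(n^\varepsilon)$. Unless E = ESPACE, these numbers cannot be computed in time polynomial in the length of the derivation, even for a fixed family of queries. Comparing subgoals as trees avoids this cost, while no admissible refinement of the string comparison does.

We have not optimized $\varepsilon$ or the size of the clause, which is very large. It remains open whether, for projection, every set decidable in space $O(n)$ can be encoded. It would also be useful to know for which small arities the optimal repetition number of a clause of the form (6) has a simple description.
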